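# Relative Confidence Bounds for Safe Online Learning to Re-Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax regret of *safe online learning to re-rank*. A learner shows $K$ of $L$ items and observes clicks, and it may never show a list whose number of inversions exceeds that of a given base list by more than $B$. Our approach compares champions with challengers, as does the Relative Upper Confidence Bound algorithm for dueling bandits. When examination probabilities are bounded away from zero, we prove that the minimax regret over $n\ge L^2$ rounds is linear in $n$ if $B<\max\{1,L-K\}$. For every larger budget it is, up to logarithmic factors,

$$\Big(\sqrt{KL}+\min\Big\{L,\frac{KL}{\sqrt B}\Big\}+\frac{K^2}{B}\Big)\sqrt n .$$

The upper bound is attained by a polynomial-time algorithm that needs no horizon.

## 1 Introduction

In this paper, we determine how much regret a ranking algorithm must pay for being safe. We give an algorithm, Relative Confidence Re-ranking (RCR), together with matching lower bounds.

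The problem belongs to *online learning to rank*, where a system improves a list by observing clicks on it. The usual algorithms begin by shuffling the items, which is unacceptable when a reasonable production list already exists. Li et al. (2019a) therefore required that no displayed list have many more incorrectly ordered pairs than the production list. We call the permitted excess the *budget* $B$.

Their algorithm, BubbleRank, treats the case $K=L$ and $B=K/2$. Its regret bound is between quadratic and cubic in $K$, and becomes vacuous when two items are nearly tied. Shiino et al. (2023) extended the method to items outside the list and evaluated it experimentally. To our knowledge, there has been no gap-free regret bound under this constraint, and no lower bound that reflects it.

Our method shares a pattern with Relative Upper Confidence Bound (RUCB) of Zoghi et al. (2014): fix a champion, and judge its challengers by confidence bounds relative to it. Our champions are items of the current list. A challenger is tested for as long as its relative upper bound permits, and is promoted only when its relative lower bound is positive. Two further ideas make this fast enough. First, comparisons at many distances are chained, so that distant items can be ordered without being exchanged. Second, every promotion removes a certified number of inversions, which is then spent on testing more challengers at once.

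Write

$$\Gamma:=\sqrt{KL}+\min\{L,\;KL/\sqrt B\}+K^2/B. \tag{1}$$

We prove that the optimal regret is $\Gamma\sqrt n$, up to logarithms, whenever learning is possible. The main regimes are as follows.

| Items | Budget | Minimax regret |
|---|---|---|
| any | $B<\max\{1,L-K\}$ | linear in $n$ |
| $L=K$ | $1\le B\le K$ | $K^2\sqrt n/B$ |
| $L\ge 2K$ | $L-K\le B\le K^2$ | $L\sqrt n$ |
| $L\ge 2K$ | $\max\{L-K,K^2\}\le B\le KL$ | $KL\sqrt{n/B}$ |
| any | $B\ge KL$ | $\sqrt{KLn}$ |

Our contributions are:

- A safe algorithm with regret $\tilde O(\Gamma\sqrt n)$ at all times, for every feasible budget.
- Matching lower bounds, including the exact budget at which learning becomes possible.
- In the setting of BubbleRank, regret $\tilde O(K\sqrt n)$, which is optimal even among unsafe algorithms, and a gap-dependent bound that is linear in $K$. BubbleRank itself has worst-case regret $\Omega(K^{3/2}\sqrt n)$.

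## 2 Problem Setting

There are $L\ge2$ items with unknown, distinct *attraction probabilities* $\alpha_i\in(0,1]$. Item $j$ is *better* than $i$ if $\alpha_j>\alpha_i$. A *list* $a=(a(1),\dots,a(K))$ shows $K$ distinct items and leaves $N:=L-K$ unshown. The list $a^*$ shows the best $K$ items in decreasing order.

In round $t$ the learner shows a list $A_t$. Given the past and $A_t=a$, position $k$ is clicked with probability $\chi(a,k)\alpha_{a(k)}$. Clicks within a round may be dependent. The *examination probabilities* $\chi(a,k)\in[0,1]$ are unknown and satisfy:

- **(A1)** $\chi(a,k)$ depends only on the set $\{a(1),\dots,a(k-1)\}$.
- **(A2)** $\chi(a,k)\ge\chi_k^*:=\chi(a^*,k)$.
- **(A3)** $\chi_1^*\ge\dots\ge\chi_K^*\ge\lambda$, for a known $\lambda>0$.

Apart from knowledge of $\lambda$, these assumptions are among those of Li et al. (2019a). They cover the cascade model and the *position-based model*, in which $\chi(a,k)=\chi_k$. The *regret* is

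$$R_n=\sum_{t=1}^n\sum_{k=1}^K\big(\chi^*_k\alpha_{a^*(k)}-\chi(A_t,k)\alpha_{A_t(k)}\big).$$

An *inversion* of $a$ is a pair $(i,j)$ such that $i$ is shown, $j$ is better than $i$, and $j$ is below $i$ or unshown. Let $V(a)$ be the number of inversions. The learner receives a base list $b_0$ and an integer $B\ge0$. It is *$(B,\delta)$-safe* if, on every instance,

$$P\big(\forall t,\ V(A_t)\le V(b_0)+B\big)\ge1-\delta .$$

We control regret through the *deficits*

$$D_k(a):=\sum_{r\le k}\big(\alpha_{a^*(r)}-\alpha_{a(r)}\big)\ge0,\qquad D(a):=\max_kD_k(a).$$

Put $\chi^*_{K+1}=0$. By (A2) and summation by parts, the regret of showing $a$ is at most

$$\sum_k(\chi_k^*-\chi_{k+1}^*)D_k(a)\le D(a). \tag{2}$$

In the position-based model, the left side of (2) is exactly the regret of $a$.

A list is *$\xi$-sorted* if $\alpha_{a(q)}\le\alpha_{a(p)}+\xi$ for all $p<q$. The notation $\tilde O$ hides polylogarithmic factors and a fixed power of $1/\lambda$. Appendix A.1 shows that some power of $1/\lambda$ is unavoidable.

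## 3 Related Work

BubbleRank (Li et al., 2019a) randomly exchanges disjoint adjacent pairs, and makes an exchange permanent once it is confident about it. For $K=L$ it is safe with $B=K/2$, and it satisfies

$$\mathbb E[R_n]=O\Big(\frac{\chi_1^*}{\chi^*_K}\cdot\frac{K\,(K+V(b_0))}{\Delta}\log n\Big),$$

where $\Delta$ is the smallest difference between attraction probabilities. Corollary 8 replaces $K(K+V(b_0))$ by $K$, up to logarithms. On the other hand, BubbleRank does not need to know $\lambda$, and its bound has a smaller power of $1/\lambda$ than ours. Shiino et al. (2023) test one unshown item at a time, using a budget of order $L$.

Without a safety constraint, BatchRank (Zoghi et al., 2017) learns in a comparable class of click models. TopRank (Lattimore et al., 2018) has regret $O(\sqrt{K^3Ln\log n})$, and the same paper proves a lower bound of order $\sqrt{KLn}$. RecurRank (Li et al., 2019b) has regret $O(K\sqrt{Ln\log(Ln)})$. These gap-free bounds do not involve $\lambda$, but none of the three algorithms respects a base list.

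Several ingredients of our method have precedents:

- Random exchanges that cancel position bias go back to Radlinski and Joachims (2006). RecurRank compares items below a fixed prefix, and TopRank compares items within a shuffled block.
- Hendrickx et al. (2019) combine logarithms of win ratios over a comparison graph.
- Earning an exploration budget is the principle of conservative bandits (Wu et al., 2016). Their constraint is on cumulative reward, whereas ours applies to every single list.

## 4 Method

We now introduce RCR, assuming $B\ge\max\{1,N\}$. It maintains a list $b$ and works in stages. A stage with parameter $\eta$ reduces $D(b)$ to at most $G\eta$, where $G:=2+\log_2K$. Below, $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1: Relative Confidence Re-ranking**
>
> Set $b\gets b_0$. For $s=0,1,2,\dots$:
>
> 1. Set $\eta=K2^{-s}$, $\ \varepsilon=\lambda\eta/(8K)$ and $\ell=C_0\big(s+\ln\frac{2L}{\lambda\delta}\big)$.
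> 2. Show $b$ for $\lceil\Gamma^2/\eta^2\rceil$ rounds.
> 3. If $K\ge2$, run Pass$(\xi)$ for $\xi=\frac12,\frac14,\dots$, ending with the first $\xi\le\varepsilon$.
> 4. Run Sweep$(d)$ for the powers of two $d\ge1$ with $\eta\le d\le\min\{K,N\}$, stopping at the first success.
> 5. If a sweep succeeded, return to Line 3. Do so at most $\lceil32G/\lambda\rceil$ times per stage.

Passes sort the shown items, and sweeps bring in unshown ones. Both are built from duels.

**(1) Duels.** A duel between a champion $c$ and a challenger $j$ has a planned length $T$ and a *slack* $\sigma\ge0$. In each round, a fair coin decides which of the two occupies a certain shown position. That position, and the set of items above it, are independent of the coin. A click there counts as a win for the occupant.

By (A1)–(A3), the conditional probabilities that $j$ and $c$ win are $\kappa_t\alpha_j$ and $\kappa_t\alpha_c$, with a common factor $\kappa_t\in[\lambda/2,1/2]$. Let $w_{jc}(t)$ and $w_{cj}(t)$ count their wins in the first $t$ rounds of the duel. The challenger is *dismissed*, and the duel ends, as soon as its relative upper confidence bound satisfies

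$$u_{jc}(t):=\frac{w_{jc}(t)-w_{cj}(t)}{t}+2\sqrt{\frac{\ell}{t}}<-\sigma .$$

**(2) Passes.** Let $H$ be the largest power of two not exceeding $\min\{B,K-1\}$. A *link* of length $g\in\{1,2,4,\dots,H\}$ is a pair of positions $(p,p+g)$ such that $g$ divides $p$. There are fewer than $2K$ links.

Dyadic decomposition joins any two positions by a monotone path of links, which we call their *route*. A route has at most two links of each length below $H$, and at most $m:=K/H+2\log_2H$ links in all.

We divide the links of length $g$ according to the parity of $p/g$, and then into *sessions* of at most $H/g$ links. Within a session, the intervals $[p,p+g]$ are disjoint and the lengths add up to at most $B$. At most $4K/H$ sessions are needed for each length.

> **Algorithm 2: Pass$(\xi)$**
>
> Set $T=\lceil2^{16}m\ell/(\lambda^{10}\xi^2)\rceil$ and $\nu=\sqrt{\ell/T}$.
>
> 1. Show $b$ for $T$ rounds, and let $f_i$ be the click frequency of item $i$. While some $i$ is above some $j$ with $f_j-\nu>(f_i+\nu)/\lambda$, exchange them in $b$.
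> 2. Run each session for $T$ rounds. Each of its links $(p,p+g)$ holds a duel with slack $3\xi$, champion $b(p)$ and challenger $b(p+g)$. On heads, the challenger is lifted to position $p$ for that round, and the items it passes move down by one.
> 3. Consider each pair of items $i,j$ whose route in Line 2 had no dismissal and only positive win counts. Let $z_{ji}$ be the sum of the logarithmic win ratios along the route, signed so as to estimate $\ln(\alpha_j/\alpha_i)$. Let $\rho_{ji}=8\sqrt{m\ell T}/\mu$, where $\mu$ is the smallest win count on the route.
> 4. While some $i$ is above some $j$ with $\rho_{ji}\le1$ and $z_{ji}>\rho_{ji}$, exchange them in $b$.

The statistics stay attached to the items when these are exchanged. Each while loop is cut off after $K^2$ exchanges, a limit that correct exchanges never reach. Line 1 is a coarse sort, which prevents the routes that matter from passing through items that are almost never clicked.

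**(3) Sweeps.** Sweep$(d)$ looks for unshown items that beat the $d$-th item from the bottom of $b$. It uses

$$\gamma=\frac\eta d,\qquad T=\Big\lceil\frac{256\,\ell}{\lambda^2\gamma^2}\Big\rceil,\qquad \Lambda=\Big\lceil16\ell\Big(\frac Nd+\frac{N^2}{B+d^2}\Big)\Big\rceil .$$

A *trial* tests a set of unshown challengers against a champion $c$ in a working list $b'$, and lasts $T$ rounds. In each round, $c$ is replaced by a uniformly random ordering of $c$ and the undismissed challengers, and the result is truncated to length $K$. Each challenger duels $c$, with slack $0$, at the higher of their two positions. It *wins the trial* if it is never dismissed and $w_{jc}(T)-w_{cj}(T)\ge\lambda\gamma T/4$.

To *insert* an item at position $p$ is to place it there, move the items from position $p$ onward down by one, and drop the last item.

> **Algorithm 3: Sweep$(d)$**
>
> Set $c=b(K-d+1)$, $\ b'=b$ and $W=0$. Queue the $N$ unshown items in uniformly random order. Repeat the following at most $\Lambda$ times, while the queue is nonempty:
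>
> 1. Set $M=\min\big\{\lceil d/2\rceil,\ \lfloor(B+Wd/2)/(2N)\rfloor\big\}$.
> 2. If $M\ge1$, take the next $M$ items, or all that remain, and hold a trial against $c$.
> 3. If $M=0$, take the next item and hold a trial against the last item of $b'$. If it wins, hold a second trial against $c$.
> 4. One at a time, insert each winner against $c$ into $b'$ immediately above $c$, and increment $W$. As soon as $W=\lceil d/2\rceil$, set $b\gets b'$ and return *success*.
>
> If the loop ends, return *failure* and leave $b$ unchanged.

During a sweep, there are $d-W\ge\lceil d/2\rceil$ positions from $c$ to the end of $b'$. Hence the position of every duel is shown. The term $Wd/2$ in Line 1 is the budget earned so far.

## 5 Theoretical Results

In this section, we prove that RCR is safe and bound its regret. Lemma 1 identifies an event of high probability, and all later arguments are deterministic on that event. Lemmas 2–5 analyze the components of the algorithm. They lead to the high-probability bound of Theorem 6, from which the expected and gap-dependent bounds follow.

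**Lemma 1.** *With probability at least $1-\delta$, the following hold in all stages.*

*(a) After any number $t$ of rounds of any duel, each win count is within $\sqrt{\ell t}$ of the sum of its conditional means. Each frequency $f_i$ is within $\nu$ of its mean.*

*(b) Whenever $\rho_{ji}\le1$, we have $|z_{ji}-\ln(\alpha_j/\alpha_i)|\le\rho_{ji}$.*

*(c) In every Sweep$(d)$ and for every integer $x\in[8\ell N/d,\,N]$, the first $x$ items of the queue include at least $xd/(2N)$ of the $d$ best unshown items.*

*Proof.* See Appendix A.2. ∎

The next lemma describes the two ways in which $b$ changes.

**Lemma 2.** *(i) Exchanging a shown item with a better item below it lowers $V$ and increases no $D_k$. It also preserves any property of the form "$\alpha_{a(q)}\le\phi(\alpha_{a(p)})$ for all $p<q$", where $\phi$ is nondecreasing and $\phi(x)\ge x$.*

*(ii) If an unshown item $j$ is better than all of $a(p),\dots,a(K)$, then inserting it at $p$ lowers $V$ by at least $K-p+1$ and increases no $D_k$.*

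*Proof.* In both cases, each prefix set is either unchanged or has one item replaced by a better one. Thus no $D_k$ increases.

For (i), let $i$ be exchanged with the better item $j$. The inversion $(i,j)$ disappears, and the only other affected pairs involve an item $y$ between them. The number of inversions between $y$ and $\{i,j\}$ does not increase. Moreover, $\alpha_y\le\phi(\alpha_i)\le\phi(\alpha_j)$, $\ \alpha_i\le\alpha_j\le\phi(\alpha_y)$ and $\alpha_i\le\phi(\alpha_j)$, so the property is preserved.

For (ii), the $K-p+1$ inversions $(a(q),j)$ with $q\ge p$ disappear. Every new inversion has the form $(j,y)$ with $y$ unshown in $a$. Such a $y$ is also better than the dropped item, so the inversion $(a(K),y)$ disappears in exchange. ∎

For the remaining lemmas, assume the event of Lemma 1.

**Lemma 3.** *A challenger with $\alpha_j\ge\alpha_c-2\sigma$ is never dismissed. If a duel lasts $t$ rounds, then*

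$$t\,(\alpha_c-\alpha_j)_+\le1+\tfrac2\lambda\big(\sigma T+4\sqrt{\ell T}\big).$$

*Proof.* Let $\bar\kappa\in[\lambda/2,1/2]$ be the average of $\kappa_1,\dots,\kappa_t$. By Lemma 1(a),

$$\bar\kappa(\alpha_j-\alpha_c)\le u_{jc}(t)\le\bar\kappa(\alpha_j-\alpha_c)+4\sqrt{\ell/t}. \tag{3}$$

The left inequality gives the first claim. The second is trivial for $t=1$. For $t\ge2$, it follows from the right inequality at time $t-1$, since $u_{jc}(t-1)\ge-\sigma$. ∎

Define the *overhead* of a pass or sweep as $\sum_t(D(A_t)-D(b))_+$, where the sum is over its rounds and $b$ is its initial list.

**Lemma 4.** *Suppose that Pass$(\xi)$ starts from a $2\xi$-sorted list $b$. Then all its exchanges are correct, it shows only lists with at most $V(b)+B$ inversions, and it ends with a $\xi$-sorted list. Its length is $\tilde O(\Gamma^2/\eta^2)$ and its overhead is $\tilde O(\Gamma^2/\eta)$.*

*Proof.* The mean of $f_i$ lies in $[\lambda\alpha_i,\alpha_i]$. Hence $f_j-\nu\le\alpha_j$ and $(f_i+\nu)/\lambda\ge\alpha_i$, so the exchanges in Line 1 are correct. Those in Line 4 are correct by Lemma 1(b). Lifting an item by $g$ positions creates at most $g$ inversions, so a session creates at most $B$.

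The choice of $T$ gives

$$\sqrt{m\ell T}\le\lambda^5\xi T/256, \tag{4}$$

and in particular $\nu\le\lambda^5\xi/256$. After Line 1, if $i$ is above $j$ then $\lambda\alpha_j-2\nu\le(\alpha_i+2\nu)/\lambda$. Therefore

$$\alpha_j\le\alpha_i+2\xi\quad\text{and}\quad\alpha_j\le\alpha_i/\lambda^2+\lambda^2\xi/4\qquad\text{whenever $i$ is above $j$}. \tag{5}$$

By Lemma 2, (5) remains true until the pass ends.

Suppose that the pass ends with some $i$ above some $j$ and $\alpha_j>\alpha_i+\xi$. Let $y$ be an item on their route. In the list used in Line 2, $y$ was weakly below one of $i,j$ and weakly above the other. So (5) gives

$$\alpha_i-2\xi\le\alpha_y\le\alpha_j+2\xi\le\alpha_i+4\xi,\qquad \alpha_i\le\alpha_y/\lambda^2+\lambda^2\xi/4 .$$

By the first chain, the attractions at the two ends of each link of the route differ by at most $6\xi$. By Lemma 3, the route had no dismissal. The second inequality and (5) give $\alpha_j\le\alpha_y/\lambda^4+\xi/2$. Since $\alpha_j>\xi$, it follows that $\alpha_y\ge\lambda^4\alpha_j/2$.

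Every win count on the route therefore has mean at least $\lambda^5\alpha_jT/4$. By Lemma 1(a) and (4), $\mu\ge\lambda^5\alpha_jT/8$ and $\rho_{ji}\le\xi/(4\alpha_j)\le1$. On the other hand,

$$\ln(\alpha_j/\alpha_i)\ge(\alpha_j-\alpha_i)/\alpha_j>\xi/\alpha_j.$$

Lemma 1(b) now gives $z_{ji}>\rho_{ji}$, which contradicts the termination of Line 4.

There are $\tilde O(m)$ sessions, so the pass has length $\tilde O(m^2/\xi^2)$. Lifting a challenger $j$ changes a prefix set only by substituting $j$ for an item weakly below its champion $c$. Each active duel thus adds at most $2\xi+(\alpha_c-\alpha_j)_+$ to $D$. By Lemma 3, the overhead is $\tilde O(K(\xi T+\sqrt T))=\tilde O(Km/\xi)$.

Finally, $\xi\ge\lambda\eta/(16K)$, and $Km=\tilde O(\Gamma)$ because $K^2/H\le2K^2/B+4K$. This gives both bounds. ∎

In Sweep$(d)$, call an unshown item $j$ *strong* if $\alpha_j\ge\alpha_c+\gamma$.

**Lemma 5.** *Suppose that Sweep$(d)$ starts from an $\varepsilon$-sorted list $b$.*

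*(i) It shows only lists with at most $V(b)+B$ inversions.*

*(ii) A success increases neither $V$ nor any $D_k$, and lowers $D_K$ by at least $\lambda\eta/16$.*

*(iii) If there are at least $d$ strong items, it succeeds.*

*(iv) Its length is $\tilde O(\Gamma^2/\eta^2)$ and its overhead is $\tilde O(\Gamma^2/\eta)$.*

*Proof.* We have $2\sqrt{\ell T}\le\lambda\gamma T/8$. By Lemma 1(a), the attraction of a winner exceeds that of its champion by at least $\lambda\gamma/4$. Conversely, by Lemmas 1(a) and 3, a challenger that exceeds its champion by at least $3\gamma/4$ wins.

Every item weakly below $c$ has attraction at most $\alpha_c+\varepsilon$, and $\varepsilon\le\lambda\gamma/8$. This has two consequences. First, a strong item wins every trial it enters. Second, a winner against $c$ exceeds every item weakly below $c$ by at least $\lambda\gamma/8$. Lemma 2(ii) thus applies to every insertion, and

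$$V(b')\le V(b)-Wd/2. \tag{6}$$

A success lowers $D_K$ by at least $(d/2)(\lambda\gamma/8)=\lambda\eta/16$, which proves (ii).

For (i), note that any inversion of a trial list that is not an inversion of $b'$ has a challenger as its first item. In Line 2, each challenger has at most $N+d-1\le2N$ items below it or unshown. The trial therefore adds at most $2NM\le B+Wd/2$ inversions, and (6) gives the claim.

In the first trial of Line 3, the challenger can appear only at position $K$, where it adds at most $N\le B$ inversions. In the second trial, the challenger $j$ is better than the last item $z$ of $b'$, and $z$ is dropped whenever $j$ is shown. As in Lemma 2(ii), the inversions of $j$ with items outside $b'$ are offset by vanished inversions of $z$. At most $d\le N\le B$ new inversions remain.

For (iii), consider the sweep without the limit $\Lambda$. Every processed strong item is inserted until the sweep succeeds, so it does succeed. It remains to count its iterations.

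At most $8\ell N/d+1$ iterations begin with fewer than $8\ell N/d$ items processed. If an iteration begins with $x\ge8\ell N/d$ items processed, then $W\ge xd/(2N)$ by Lemma 1(c). Unless it empties the queue, that iteration processes

$$\max\{1,M\}\ge\min\Big\{\frac d2,\ \frac{B+Wd/2}{4N}\Big\}\ge\min\Big\{\frac d2,\ \frac{x(B+d^2)}{16N^2}\Big\}$$

items. Doubling the number of processed items therefore takes at most $1+2N/d+16N^2/(B+d^2)$ iterations. There are at most $\ell$ doublings and $N/d\ge1$, so the total is at most $\Lambda$.

For (iv), the condition $d\ge\eta$ gives $T=\tilde O(d^2/\eta^2)$. The length is at most

$$2\Lambda T=\tilde O\Big(\frac1{\eta^2}\Big(Nd+\frac{N^2d^2}{B+d^2}\Big)\Big)=\tilde O(\Gamma^2/\eta^2).$$

A prefix set of a trial list arises from that of $b'$ by substituting challengers for items weakly below the champion. So an active duel between a champion $c'$ and a challenger $j$ adds at most $\varepsilon+(\alpha_{c'}-\alpha_j)_+$ to $D$. By Lemma 3, each duel contributes $\tilde O(\varepsilon T+\sqrt T)=\tilde O(K/\eta)$ to the overhead. There are at most $2N$ duels, and $NK\le\Gamma^2$. ∎

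We can now prove the high-probability bound.

**Theorem 6.** *Let $B\ge\max\{1,L-K\}$ and $\delta\in(0,1)$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, RCR satisfies for all $n$*

$$V(A_n)\le V(b_0)+B\qquad\text{and}\qquad R_n\le C\Big(\frac{\ln(2Ln/\delta)}{\lambda}\Big)^{C}\,\Gamma\sqrt n .$$

*Proof.* Work on the event of Lemma 1. Every list is $1$-sorted. By Lemma 4, each pass therefore receives a $2\xi$-sorted list, and each sweep receives an $\varepsilon$-sorted list. By Lemmas 2, 4 and 5, neither $V(b)$ nor $D(b)$ ever increases, and every shown list has at most $V(b)+B$ inversions. This proves safety.

We next show by induction that each stage ends with $D(b)\le G\eta$. The stage begins with $D(b)\le2G\eta$; for $s=0$ this holds because $D(b_0)\le K$. By Lemma 5(ii), at most $32G/\lambda$ sweeps succeed. The stage therefore ends with an $\varepsilon$-sorted list on which all sweeps have failed.

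By Lemma 5(iii), for each power of two $d\le\min\{K,N\}$, fewer than $d$ unshown items have attraction at least $\alpha_{b(K-d+1)}+\eta/d$. This also holds for the skipped values $d<\eta$, since then $\eta/d>1$.

Let $x_r$ be the $r$-th largest unshown attraction and $y_r$ the $r$-th smallest shown attraction. For $d\le r<2d$ and $r\le\min\{K,N\}$,

$$x_r<\alpha_{b(K-d+1)}+\eta/d,\qquad y_r\ge\alpha_{b(K-d+1)}-\varepsilon .$$

The second inequality holds because $b$ is $\varepsilon$-sorted and only $d-1$ items lie below position $K-d+1$. Summing over $r$ gives

$$D_K(b)=\sum_{r\le\min\{K,N\}}(x_r-y_r)_+\le(1+\log_2K)\eta+K\varepsilon .$$

If the items of $b$ were sorted exactly, all summands of $D_K$ would be nonnegative, so every $D_k$ would be at most $D_K$. Being only $\varepsilon$-sorted adds at most $K\varepsilon$. Since $2K\varepsilon\le\eta$, we obtain $D(b)\le G\eta$.

A stage contains $\tilde O(1)$ passes and sweeps. Its length is thus $\tilde O(\Gamma^2/\eta^2)$, and its total overhead is $\tilde O(\Gamma^2/\eta)$. By (2), the regret over any initial part of the stage is at most

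$$2G\eta\cdot\tilde O(\Gamma^2/\eta^2)+\tilde O(\Gamma^2/\eta)=\tilde O(\Gamma^2/\eta). \tag{7}$$

If $n\le\Gamma^2/K^2$, then $R_n\le Kn\le\Gamma\sqrt n$. Otherwise, Line 2 of Algorithm 1 ensures that every stage begun by round $n$ has $1/\eta\le2\sqrt n/\Gamma$. In particular, $2^s\le2\sqrt n$ for these stages. Summing (7) over them completes the proof. ∎

**Corollary 7.** *If $\delta\le1/n$, then $\mathbb E[R_n]=\tilde O(\Gamma\sqrt n)$.*

*Proof.* The exceptional event contributes at most $\delta Kn\le K\le\Gamma$. ∎

**Corollary 8.** *Let $K=L$ and $B=\lfloor K/2\rfloor$, and let $\Delta$ be the smallest difference between attraction probabilities. Modify RCR to show $b$ forever once a pass dismisses the challengers of all links of length one. With probability at least $1-\delta$, it is safe and $\sup_nR_n=\tilde O(K/\Delta)$, where the logarithms are in $K/(\delta\Delta)$.*

*Proof.* By Lemma 3, a dismissed challenger is worse than its champion. So the algorithm stops exploring only when $b=a^*$.

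A pass with $\xi\le\lambda\Delta/8$ starts from a $2\xi$-sorted list, which must be $a^*$. By (3) and (4), any of its duels that reaches round $T$ has $u_{jc}(T)\le-4\xi+\xi/64<-3\xi$. All its challengers are therefore dismissed. Such a pass occurs in the first stage with $\eta\le K\Delta$. Summing (7) up to that stage, with $\Gamma=O(K)$, gives the bound. ∎

## 6 Lower Bounds

We now show that the condition on $B$ and all three terms of $\Gamma$ are necessary.

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. Let $\lambda\le1/2$, $\delta\le1/16$ and $n\ge L^2$. For every $(B,\delta)$-safe learner, there is a position-based instance with independent clicks and all $\chi_k\ge1/2$ on which*

$$\mathbb E[R_n]\ge\begin{cases}cn&\text{if }B<\max\{1,L-K\},\\ c\,\Gamma\sqrt n&\text{otherwise.}\end{cases}$$

*Proof.* We use instances with tied attractions and a prescribed order among the ties. Perturbing the attractions by at most $\zeta$ realizes any such order, and changes the law of the first $n$ rounds by at most $nK\zeta$ in total variation. Letting $\zeta\to0$ shows that safety during these rounds holds for every tie-breaking order. It also transfers the regret bounds to instances without ties.

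We use Pinsker's inequality and the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. By (2), the regret of every round is nonnegative. In Steps 1–3, assume $B\ge\max\{1,N\}$.

**Step 1: every learner, safe or not, has regret $\Omega(K\sqrt n)$.** Let $h=\max\{1,\lfloor K/2\rfloor\}$. Set $\chi_k=1$ for $k\le h$ and $\chi_k=1/2$ otherwise. Fix $h$ disjoint pairs of items, and in each pair choose a *good* item independently and uniformly. Good items have attraction $1/2+\theta$, where $\theta=1/(10\sqrt n)$, and all others have $1/2$.

Reversing the choice in one pair changes the law of the run by at most $12n\theta^2$ in relative entropy, and hence by at most $1/4$ in total variation. In any round, the good member of a pair is therefore at most $1/4$ more likely than its partner to be in the first $h$ positions. These positions thus contain at most $5h/8$ good items in expectation. By (2),

$$\mathbb E[R_n]\ge n\cdot\tfrac12\cdot\tfrac{3h}8\cdot\theta=\Omega(K\sqrt n).$$

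If $N<32K$, this already accounts for the first two terms of $\Gamma$.

**Step 2: the first two terms when $N\ge32K$.** Let $\chi_k\equiv1$. Put each item outside $b_0$ into a set $U$ independently with probability $\pi=K/(16N)$. Call the remaining outside items *plain*. Set

$$M=\min\Big\{K,\frac{4(K^2+B)}N\Big\},\qquad x=\frac{16Mn}N\le\frac n2,\qquad\theta=\frac1{16\sqrt x}.$$

Items of $U$ have attraction $1/2+\theta$, and all others have $1/2$. Among the latter, rank the items of $b_0$ first, in their given order, and then the plain items in uniformly random order. Thus $V(b_0)=K|U|$. Given $U$, the run is independent of the order of the plain items.

Fix $U$ with $|U|\le K$. Let $E$ be the event that one of the first $n$ lists shows more than $M$ plain items. We claim that $P(E\mid U)\le2\delta$. This is trivial if $M=K$. Otherwise, consider the first such list. It shows $y>M$ plain items and leaves $y'\ge N-2K\ge N/2$ of them unshown. The number of inversions between these two groups is distributed symmetrically about $yy'/2$, and

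$$yy'/2>MN/4=K^2+B\ge V(b_0)+B .$$

The list is therefore unsafe with conditional probability at least $1/2$, which proves the claim.

Let $n_j$ be the number of rounds in which $j$ is shown. Outside $E$, at most $N/16$ plain items have $n_j>x$. Markov's inequality gives $P(|U|>K)\le1/16$. Averaging over the $N$ items outside $b_0$,

$$\frac1N\sum_jP(n_j>x\mid j\notin U)\le\frac{1/16+2\delta+1/16}{1-\pi}\le\frac4{15}.$$

Generate the clicks of each item in advance, as an independent Bernoulli sequence. The event $\{n_j>x\}$ depends on the sequence of $j$ only through its first $\lfloor x\rfloor$ entries. Conditioning on $j\in U$ instead of $j\notin U$ therefore changes its probability by at most $\theta\sqrt{2x}<0.09$. Also, $P(|U|>K\mid j\in U)\le1/16$. Hence

$$\frac1N\sum_jP\big(n_j\le x,\ |U|\le K\ \big|\ j\in U\big)\ge\frac12 .$$

When $|U|\le K$, the regret equals $\theta\sum_{j\in U}(n-n_j)$. Consequently,

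$$\mathbb E[R_n]\ge\theta\cdot\frac n2\cdot\frac{\pi N}2=\frac{K}{4096}\sqrt{\frac{Nn}{M}}=\frac{\sqrt n}{4096}\max\Big\{\sqrt{KN},\ \frac{KN}{2\sqrt{K^2+B}}\Big\}.$$

Since $N\ge L/2$, this gives the first two terms of $\Gamma$.

**Step 3: the term $K^2/B$.** By Step 1, we may assume $K\ge16$ and $B\le K$. Label the items so that $b_0=(1,\dots,K)$, and let $h=\lfloor K/2\rfloor$. Set $\beta_k=1$ for $k\le h$ and $\beta_k=3/4$ otherwise. For $0<\theta\le1/(4L)$, consider two instances:

- *Flat:* $\alpha_i=1/4$ and $\chi_k=\beta_k$, with ties broken in favor of smaller labels.
- *Tilted:* $\alpha_i=e^{\theta i}/4$ and $\chi_k=\beta_ke^{-\theta k}$.

They give $b_0$ the same click probabilities, but they order the items in opposite ways.

Call a list *near* if it has at most $B$ inversions in the flat instance. Extend a near list $a$ to a permutation by appending the unshown items in increasing order of label, which adds no inversion. An item displaced by $y$ positions belongs to at least $y$ inversions. Hence $\sum_k|a(k)-k|\le2B$, as in Diaconis and Graham (1977).

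In the flat instance, position $k$ is clicked with probability $p=\beta_k/4$. In the tilted instance, this becomes $pe^y$, where $y=\theta(a(k)-k)\in[-\frac14,\frac14]$. Since $\mathrm{kl}(p,pe^y)\le y^2$, a near list contributes relative entropy at most

$$\theta^2\sum_k(a(k)-k)^2\le4\theta^2B^2. \tag{8}$$

Take $\the:=\theta=1/(8B\sqrt n)$, and stop the run before the feedback of the first list that is not near. The two stopped laws have relative entropy at most $1/16$. By safety, the first $n$ lists are all near with probability at least $15/16$ in the flat instance. They are therefore all near with probability at least $3/4$ in the tilted instance.

In the tilted instance, $\chi_h-\chi_{h+1}\ge1/6$, and consecutive attractions differ by at least $\theta/4$. By (2), the regret of a near list is at least

$$\frac16\cdot\frac\theta4\big(h(L-h)-2B\big). \tag{9}$$

The bracket is at least $K^2/9$, so $\mathbb E[R_n]=\Omega(n\theta K^2)=\Omega(K^2\sqrt n/B)$.

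**Step 4: infeasible budgets.** If $K=L$ and $B=0$, use the instances of Step 3 with $\theta=1/(4L)$. The only near list is $b_0$, which carries no information. Since $h(L-h)\ge L/2$, its regret in the tilted instance is at least $1/192$ by (9).

If $B<N$, let $\chi_k\equiv1$. Give the items of $b_0$ attraction $1/2$, ranked in their given order. Give all other items attraction $1/4$, except for one item $j$. If $\alpha_j=1/8$, then $V(b_0)=0$ and every list showing $j$ has at least $N>B$ inversions. Thus $j$ is not shown in the first $n$ rounds with probability at least $1-\delta$. This probability is the same when $\alpha_j=1$, and then every round without $j$ has regret at least $1/2$. ∎

**Remark 10.** Let $K=L\ge16$. Suppose that, on the flat instance, a learner keeps every item within one position of its place in $b_0$ with probability at least $15/16$. BubbleRank does so, because it changes its base list only after certifying an inversion. The right side of (8) can then be replaced by $\theta^2K$, and Step 3 with $\theta=1/(4\sqrt{Kn})$ gives regret $\Omega(K^{3/2}\sqrt n)$. Thus no sharper analysis of BubbleRank could match Theorem 6.

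## 7 Conclusions

We determined the minimax regret of safe online re-ranking, up to logarithmic factors, in the horizon, the list length, the number of items and the budget. The algorithm uses relative confidence bounds between champions and challengers, chains them across the list, and reinvests the inversions that it removes.

When all items are shown, a budget proportional to $K$ makes safety free up to logarithms. When $L$ is much larger than $K$, learning becomes possible at exactly $B=L-K$, but the unconstrained rate is reached only at a budget of order $KL$.

Two questions remain. We have not optimized the power of $1/\lambda$, and we do not know whether it can be removed when $B\ge L-1$. Our bounds are also worst-case over the base list, and it would be useful to know the optimal dependence on $V(b_0)$.

## A Appendix

### A.1 The Examination Assumption

We show that a polynomial dependence on $1/\lambda$ is necessary whenever $K\ge2$ and $B\le L-2$. Let $\lambda\le1/4$ and $\delta\le1/16$. Take the position-based model with $\chi_1=1$ and $\chi_k=\lambda$ for $k\ge2$.

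In the first instance, $b_0=a^*$ and all attractions are at most $1/2$. Let $j$ be the worst item. Showing $j$ first creates $L-1>B$ inversions, so a safe learner does this with probability at most $\delta$. In the second instance, raise $\alpha_j$ to $1$.

Until $j$ is shown first, the two runs can be coupled so that they differ only if the position of $j$ is examined. Over $n=\lfloor1/(4\lambda)\rfloor$ rounds, this has probability at most $1/4$. In the second instance, therefore, $j$ is never shown first with probability at least $11/16$. By (2), each such round has regret at least $3/8$. The expected regret is thus $\Omega(n)=\Omega(\sqrt{n/\lambda})$.

### A.2 Proof of Lemma 1

We use the Azuma–Hoeffding inequality in the following form. If each of $t$ martingale differences lies, conditionally on the past, in an interval of length $r$, then their sum exceeds $r\sqrt{\ell t}$ in absolute value with probability at most $2e^{-2\ell}$. The increments of a duel are set to zero after dismissal.

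With $r=1$, this bounds the failure probability of each statement in (a).

For (c), the count is hypergeometric with mean $xd/N$. The multiplicative Chernoff bound holds for sampling without replacement (Hoeffding, 1963). The count is therefore below half its mean with probability at most $e^{-xd/(8N)}\le e^{-\ell}$.

For (b), condition on the history at the start of Line 2 of a pass, and fix a route. The links of a session permute items within disjoint intervals, so the set of items above a link $(p,p+g)$ never changes. By (A1), its duel has the constant factor $\kappa=\chi(b,p)/2$.

For each link with champion $c$ and challenger $j$, put $\bar w_{jc}=T\kappa\alpha_j$ and $\bar w_{cj}=T\kappa\alpha_c$. Let $\bar\mu$ be the smallest of these numbers on the route. The terms $\ln(\bar w_{jc}/\bar w_{cj})=\ln(\alpha_j/\alpha_c)$ telescope along the route to the quantity being estimated.

Consider the martingale whose increment in a round is

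$$\sum_{\text{active links of the route}}\left(\frac{\mathbf 1\{j\text{ wins}\}-\kappa\alpha_j}{\bar w_{jc}}-\frac{\mathbf 1\{c\text{ wins}\}-\kappa\alpha_c}{\bar w_{cj}}\right).$$

A session contains at most two links of the route: its links have a common length, and it has only one link if that length is $H$. Each increment thus lies in an interval of length $4/\bar\mu$, whatever the dependence between clicks. At most $mT$ rounds contribute. Except with probability $2e^{-2\ell}$, the final value $Z$ of the martingale satisfies

$$|Z|\le4\sqrt{m\ell T}/\bar\mu. \tag{10}$$

Now suppose that (a) and (10) hold, that the route had no dismissal, and that $y:=\sqrt{m\ell T}/\mu\le1/8$. Then $\bar\mu\ge\mu-\sqrt{\ell T}\ge7\mu/8$, and every win count $w$ on the route satisfies

$$|w/\bar w-1|\le\sqrt{\ell T}/\bar\mu\le1/7.$$

Apply $|\ln(1+v)-v|\le v^2$ to each of the at most $2m$ counts. The linear terms add up to $\pm Z$, so the error of the route estimate is at most

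$$|Z|+\frac{2m\ell T}{\bar\mu^2}\le\frac{32}7y+\frac{128}{49}y^2\le8y .$$

The right side is the radius defined in Line 3 of Algorithm 2, which proves (b).

Finally, every loop within a stage has a deterministic limit. The number of events considered in stage $s$ is therefore bounded by a fixed polynomial in $L$, $2^s$, $1/\lambda$ and $\ell$. Each fails with conditional probability at most $2e^{-\ell}$. For a sufficiently large absolute constant $C_0$, these probabilities add up to at most $\delta2^{-s-1}$. Summing over $s\ge0$ completes the proof. ∎
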